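# The Order of Forgetting: Scheduling Revocation Requests in Federated Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentive models of federated unlearning, a user revokes his data when his training loss makes his privacy cost exceed his reward. These models keep the losses fixed, although unlearning one user changes the losses of everyone else. We let users reconsider after each unlearning, and ask in what order the server should serve their requests. Consider $n$ users who are satisfied with the learned model, one further user who leaves, and loss functions that share their curvature. Even in two dimensions, serving all pending requests together can leave a single user. Serving them one at a time leaves $\ln n-\ln\ln n+O(1)$ users in the worst case, and we find this number exactly. Our main result is a simple schedule that pays nothing and keeps a fraction $2^{-O(d)}$ of the users, regardless of $n$, where $d$ is the dimension spanned by their gradients. An instance built from the Gray code shows that no schedule can guarantee more than a fraction $2^{-\Omega(d)}$. We also compare scheduling with retention payments and with removing users who have not asked to leave.

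## 1 Introduction

### 1.1 Background and Motivations

Federated unlearning removes a departing user's influence from a jointly trained model. A platform that offers this service needs to know how many users it will keep. Ding, Sun, Wei, and Berry [1] studied this through a game in which a user's privacy cost is proportional to his training loss, measured by the norm of his gradient at the learned model. Users with large losses revoke their data, and the others continue training until they reach their own optimum.

The new optimum gives the remaining users new losses. This is noted in [1], where users are assumed to treat their current losses as their future ones and to decide once. The right to be forgotten does not expire after one decision, however. A user who was typical before unlearning may be an outlier afterwards. If he then leaves, the model moves again.

Changing losses also give the server an instrument that has no role when losses are fixed. Serving one request may move the model toward another requester, who then prefers to stay. The order of service therefore affects the outcome, which leads to two questions.

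**Question 1.** *If the server serves requests without planning their order, how many users can one revocation cost?*

**Question 2.** *Can the order of service alone preserve a fraction of the users that does not vanish as the platform grows, and how large can this fraction be?*

### 1.2 Contributions

Our results are as follows.

- *Exact worst cases without scheduling.* Suppose that users have a common tolerance for loss. In one dimension, more than $n/e$ users always stay, and this is tight. In two or more dimensions, simultaneous service can leave one user. For one-at-a-time service, the worst case is exactly the least $m$ with $m>\frac1m+\dots+\frac1n$ (Theorem 1).
- *A schedule that keeps a constant fraction.* The server groups the pending requests by the sign patterns of their gradients and serves the largest group. This keeps $2^{-O(d)}n$ users on every instance (Theorem 2).
- *A limit on all schedules.* We construct instances in which there is never more than one pending request and only $2^{-\Omega(d)}n$ users stay (Theorem 3). The optimal guarantee is thus $2^{-\Theta(d)}n$. We do not determine the constant in the exponent.
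- *Comparison with other instruments.* One round of retention payments, of about one user's privacy cost, stops the departures. A server that may remove satisfied users can keep $n/(8d)$ users without paying.

### 1.3 Related Work

The closest models are [1] and its extension to partial revocation [2]. In both, revocations can trigger further revocations through the computing cost of unlearning, but the losses are constants. Shao et al. [3] let a user's performance depend on his distance from the mean of the participants. They name a cascade of withdrawals as a danger and design payments in a two-stage game. Kim et al. [4] study domino exit in a mean-field model of participation. Han et al. [5] prevent a different kind of departure, in which users quit once the model is good enough for them.

Carlini et al. [6] found experimentally that removing the most exposed training points exposes new ones, and called this the privacy onion effect. Cianfarani and Cohen [7] study requests that adapt to earlier model updates, with the requester choosing the order under a deletion budget. We know of no earlier work that treats the server's order of service as a means of retention, or that gives worst-case bounds on the resulting number of users.

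Our analysis uses self-contracted curves. Manselli and Pucci [8] and Daniilidis et al. [9] bounded their length by a mean-width argument, which we adapt. Gupta et al. [10] give an upper bound of $2^{O(d\log d)}$ on the ratio of length to diameter. We also recall an informal announcement of exponential upper and lower bounds by Angel, Bubeck, Merchan Rodriguez, and Nazarov, which we could not consult. We therefore prove what we need, and claim no novelty for exponential length bounds themselves. Such bounds do not answer Question 2, because the model's path need not be self-contracted in either time direction when requests have to wait.

Sections 2 and 3 set up the model. Sections 4 and 5 answer Questions 1 and 2. Section 6 compares the server's instruments, and Section 7 concludes. All proofs are in the appendices.

## 2 Characterization of Training Losses after Unlearning

Let $\mathcal I=\{0,1,\dots,n\}$ be the set of users, with $n\ge2$. We assume that user $i$ has the loss function
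$$F_i(w)=f(w)-\langle z_i,w\rangle+\text{constant},$$
where $f$ is differentiable, strongly convex, and common to all users. This covers mean estimation and ridge-regularized maximum likelihood in exponential families. It also covers ridge-regularized linear, logistic, and softmax regression when users share a feature distribution and differ in their labels.

As in [1], when the set $S$ remains, unlearning produces the minimizer $w_S$ of $\sum_{i\in S}F_i$. User $i$'s *training loss* is then $\ell_i(S)=\|\nabla F_i(w_S)\|$.

Write $x(S)=\frac1{|S|}\sum_{i\in S}z_i$ for the centroid of $S$. After moving a linear term into $f$, we may assume that $x(\mathcal I)=0$. The vectors $-z_i$ are then the gradients at the learned model. We call the dimension $d$ of their span the *heterogeneity dimension*, and identify the span with $\mathbb R^d$ through any orthonormal basis. The model itself may have many more than $d$ parameters.

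**Lemma 1.** *Let $|S|=m$, $x=x(S)$, and $g_i=x-z_i$. Then $\nabla F_i(w_S)=g_i$, and for every $A\subsetneq S$,*
$$x(S\setminus A)=x+\frac1{|S\setminus A|}\sum_{i\in A}g_i.\tag{1}$$
*If $m\ge2$, $i\in S$, and $x'=x(S\setminus\{i\})$, then*
$$(m-1)\|x'\|^2-m\|x\|^2=\|g_i\|^2-\|z_i\|^2+\frac{\|g_i\|^2}{m-1}.\tag{2}$$

The proof is in Appendix A. Lemma 1 says that a user's loss is his distance from the centroid, and that his departure pushes the centroid directly away from him.

## 3 System Model

### 3.1 Users' Payoffs

We use the Stage III payoffs of [1]. A user who stays keeps his reward $r_i>0$ and bears the privacy cost $\xi_i\ell_i$, where $\xi_i>0$ includes his data size. A user who revokes returns the reward and avoids this cost. To isolate the effect of changing losses, we assume that the computing cost of unlearning is negligible or reimbursed.

As in [1], users expect their current losses to persist. User $i$ therefore *requests* revocation when
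$$\ell_i(S)>\tau_i\triangleq r_i/\xi_i,$$
and is *satisfied* otherwise. We call $\tau_i$ his *tolerance*, and scale the instance so that $1\le\tau_i\le\rho$ for all $i$. The case $\rho=1$ is that of a *common tolerance*.

We assume that exactly one user requests at the learned model:
$$\|z_0\|>\tau_0,\qquad \|z_i\|\le\tau_i\quad(1\le i\le n).\tag{3}$$
With fixed losses, the revocation game of [1] then predicts that the other $n$ users stay.

### 3.2 Server's Schedules

Start from $S_0=\mathcal I$. In round $k\ge0$, write $x_k=x(S_k)$ and $m_k=|S_k|$.

- The users in $B_k=\{i\in S_k:\|x_k-z_i\|>\tau_i\}$ request revocation. If there are none, the process ends, and the users in $S_k$ are the *survivors*.
- Otherwise, the server unlearns a nonempty batch $A_k\subseteq B_k$, and $S_{k+1}=S_k\setminus A_k$.

Departures are permanent. An unserved user repeats his request only if his loss still exceeds his tolerance. The server may thus delay a request, but it must eventually serve any request that persists.

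A *schedule* is a rule for choosing $A_k$. The *simultaneous* schedule takes $A_k=B_k$, in analogy with Algorithm 1 of [1]. A *sequential* schedule has $|A_k|=1$ in every round.

By (3), $A_0=\{0\}$. For $k\ge1$, we have $\|x_k\|\le\rho$, and all losses are at most $2\rho$. Some user is always satisfied, since $\sum_{S_k}\|z_i-x_k\|^2\le\sum_{S_k}\|z_i\|^2\le\sum_{S_k}\tau_i^2$.

## 4 Survivors without Scheduling

We begin with one dimension, where the order makes little difference to the worst case.

**Proposition 1.** *Let $d=1$ and $\rho=1$. Every schedule leaves more than $n/e$ survivors. On some instance, every schedule leaves fewer than $n/e+2$.*

This protection disappears in the plane.

**Proposition 2.** *For every odd $n\ge5$, there is an instance with $d=2$ and $\rho=1$ on which the simultaneous schedule leaves one survivor.*

Both proofs are in Appendix B. In Proposition 2, two opposite groups request together. Serving either group would satisfy the other, but serving both loses both.

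One might expect that serving one request at a time removes this problem. The next theorem shows that it helps only logarithmically. Define
$$m^*(n)=\min\Big\{m\ge1:\ m>\sum_{k=m}^n\frac1k\Big\}=\ln n-\ln\ln n+O(1).$$

**Theorem 1.** *Under any sequential schedule, the number $m$ of survivors satisfies $\rho^2m>\sum_{k=m}^n1/k$. For $\rho=1$, the minimum of $m$ over all instances and sequential schedules is exactly $m^*(n)$, and it is attained with $d\le2$.*

The proof is in Appendix C. In the worst case, the centroid follows a slow outward spiral, and each departure moves it almost tangentially. For example, $m^*(5000)=7$ and $m^*(10^6)=12$.

## 5 Survivors under Optimal Scheduling

### 5.1 The Sign-Coherent Schedule

The examples in Section 4 lose many users because the effects of their departures nearly cancel. The following schedule prevents cancellation within a batch.

> **Algorithm 1: Sign-coherent schedule.** While $B_k\neq\emptyset$:
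> 1. Record the signs of the $d$ coordinates of each requester's gradient, counting zero as positive.
> 2. Let $A_k$ be a largest group of requesters with the same sign pattern.
> 3. Unlearn $A_k$.

The algorithm needs no knowledge of rewards or tolerances. Gradients within $A_k$ have nonnegative inner products. By (1), removing part of $A_k$ therefore cannot lower the loss of another member. So Algorithm 1 can also be run as a sequential schedule, with every user still requesting when he is served.

**Theorem 2.** *There is an absolute constant $c>0$ such that, on every instance, Algorithm 1 leaves at least*
$$\frac{c\,n}{\rho^4\,d^{8}\,2^{14d}}$$
*survivors. The same holds if user $0$ is replaced by any group of initial requesters, all served in round $0$.*

The proof is in Appendix E. Its starting point is that a user who was satisfied in round $j$ pushes the centroid away from $x_j$ whenever he later leaves. Users who were already waiting in round $j$ can push it back, and they may greatly outnumber the batch served in that round.

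We select checkpoint rounds in which the queue is short compared with the distance that the centroid travels next. The checkpoints then move away from their own past, up to small errors. The following lemma shows that such a sequence must spread out.

**Lemma 2.** *Let $p_1,\dots,p_{h+1}\in\mathbb R^d$ have diameter at most $D$. Suppose that $e_1,\dots,e_h\ge0$ satisfy*
$$\|p_{i+1}-p_j\|\ge\|p_i-p_j\|-e_i\qquad(1\le j\le i\le h).$$
*Then, with $C=6(d+2)4^{d+1}$,*
$$\sum_{i=1}^h\|p_{i+1}-p_i\|\le2CD+4C^2\sum_{i=1}^he_i.$$

The proof is in Appendix D. Once the centroid is far from the origin, (2) forces many users to survive.

### 5.2 A Limit on All Schedules

The exponential dependence on $d$ cannot be avoided, even by a server that knows the whole instance and has unlimited computing power.

**Theorem 3.** *Let $d\ge2$ and $n\ge3^{d+1}$. There is an instance with $\rho=1$ and heterogeneity dimension at most $d$ on which every schedule leaves at most*
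$$\big\lceil4\,(7/8)^{(d-1)/2}\,(n+1)\big\rceil$$
*survivors.*

The proof is in Appendix F. Only one user requests in each round, so the server never has a choice. The signs of the successive leavers' gradients follow the reflected binary Gray code. The centroid therefore oscillates on $d-1$ scales while drifting very slowly in the last coordinate.

Let $\sigma(n,d)$ be the largest fraction of the $n$ users that a schedule can guarantee on all common-tolerance instances of heterogeneity dimension at most $d$. Theorems 2 and 3 together answer Question 2.

**Corollary 1.** *There is an absolute constant $c'>0$ such that, for $d\ge2$ and $n\ge3^{d+1}$,*
$$c'\,2^{-15d}\le\sigma(n,d)\le10\cdot2^{-d/11}.$$

Thus scheduling guarantees a fixed fraction of a growing platform exactly when the heterogeneity dimension stays bounded. The constants in Theorem 2 are too weak for numerical use, although the algorithm can do much better than its guarantee. On the instance of Proposition 2, it keeps at least $(n-1)/2$ users.

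## 6 Comparison with Other Instruments

We now compare scheduling with two stronger instruments. The first is the Stage IV retention incentive of [1], which pays a requester just enough to stay.

**Proposition 3.** *After user $0$ leaves, the server can keep all $n$ remaining users for a total payment of at most $\ell_0(\mathcal I)\cdot\frac1n\sum_{i=1}^n\xi_i$.*

This is user $0$'s privacy cost, evaluated at the others' average rate. The instances above are therefore cheap to stabilize if the server can make targeted payments and acts immediately.

The second instrument is to unlearn users who have not asked to leave.

**Proposition 4.** *Every instance contains a set $S\subseteq\{1,\dots,n\}$ with $|S|\ge n/(8d\rho^2)$, all of whose members are satisfied at $w_S$.*

Both proofs are in Appendix G. Large stable groups always exist. The exponential loss in Theorem 3 arises because voluntary departures cannot reach them.

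The table collects the worst-case numbers of survivors for a common tolerance, $d\ge2$, and large $n$.

| Server's policy | Worst-case survivors |
|---|---|
| Serve all requests together | $1$ (odd $n$) |
| Serve one at a time, in arbitrary order | $\ln n-\ln\ln n+O(1)$ |
| Algorithm 1, or the best schedule | $2^{-\Theta(d)}\,n$ |
| Remove users at will | at least $n/(8d)$ |
| Pay retention incentives | $n$ |

## 7 Conclusion

When losses respond to unlearning, the order of service can decide whether a federation keeps one user, logarithmically many, or a constant fraction. We determined the worst sequential order exactly and the best guarantee up to the constant in its exponent. That constant remains open, as does the performance of the rule that serves the largest loss first. Our guarantees also rely on shared curvature and on users who respond to their current losses. Unequal curvature and forward-looking users are natural next cases.

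## Appendix A: Proof of Lemma 1 and a Construction

Optimality gives $\nabla f(w_S)=x$, so $\nabla F_i(w_S)=x-z_i$. Equation (1) follows from $\sum_{i\in S}g_i=0$. For (2), substitute $x'=x+g_i/(m-1)$. The left side becomes
$$2\langle x,g_i\rangle-\|x\|^2+\frac{\|g_i\|^2}{m-1},$$
and $\|z_i\|^2=\|x-g_i\|^2$ gives the claim. ∎

We will build instances from prescribed gradients. Given $T\le n$ and vectors $g_0,\dots,g_{T-1}$, set $m_t=n+1-t$, $x_0=0$, and
$$x_{t+1}=x_t+\frac{g_t}{m_{t+1}},\qquad z_t=x_t-g_t\ \ (t<T),\qquad z_i=x_T\ \ (i\ge T).\tag{4}$$
Since $m_tx_t=z_t+m_{t+1}x_{t+1}$, backward induction shows that $x_t$ is the centroid of users $t,\dots,n$. If users $0,\dots,T-1$ leave in this order, the last $m_T$ users have zero loss and survive.

## Appendix B: Proofs of Propositions 1 and 2

*Proposition 1.* By symmetry, assume that $x_1>0$. If $k\ge1$ and $x_k>0$, every remaining user has $z_i\le1<x_k+1$. Every requester therefore has $x_k-z_i>1$. By (1),
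$$x_{k+1}-x_k>\frac{m_k-m_{k+1}}{m_{k+1}}\ge\ln\frac{m_k}{m_{k+1}}.$$
The final centroid is at most $1$, so the number $m$ of survivors satisfies $\ln(n/m)<1$.

For tightness, let $m$ be the least positive integer with $\sum_{k=m}^n1/k<1$. For $2\le m'\le n$ we have $\sum_{k=m'}^n1/k<\ln\frac n{m'-1}$, so $m<n/e+2$. Apply (4) with $T=n+1-m$ and $g_t=1+\epsilon$, where $0<\epsilon\le1/n$ is small enough that $x_T<1$. For $u<t<T$,
$$x_u-z_t=1+\epsilon-(x_t-x_u)\in(0,1].$$
Also $|x_u-x_T|<1$. Hence user $t$ is the only requester in round $t$. ∎

*Proposition 2.* Let $a=1/(2n-2)$. Put user $0$ at $(-3/2,0)$, one user at $(1,0)$, and $(n-1)/2$ users at each of $(a,\pm\sqrt{1-a^2})$. These points sum to zero and satisfy (3).

After round $0$, the centroid is $(\delta,0)$ with $\delta=3/(2n)>2a$. Both large groups have squared loss $1-2a\delta+\delta^2>1$, while the user at $(1,0)$ is satisfied. Simultaneous service leaves only that user.

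Algorithm 1, in these coordinates, serves just one large group. The other then has loss at most $2\sqrt2/(n+1)<1$, and it stays whether or not the user at $(1,0)$ leaves. ∎

## Appendix C: Proof of Theorem 1

Every leaver has $\|g_i\|>1$ and $\|g_i\|\ge\|z_i\|$, with equality in the latter for user $0$. By (2), a departure that leaves $k$ users raises $|S|\,\|x(S)\|^2$ by more than $1/k$. This quantity starts at $0$ and ends at no more than $\rho^2m$. Summing over $k=m,\dots,n$ proves the first claim. For $\rho=1$, it gives $m\ge m^*(n)$.

For the converse, use (4) in $\mathbb R^2$ with $T=n+1-m^*(n)$ and a small $\epsilon\in(0,1/n]$. Choose any $g_0$ of norm $1+\epsilon$. For $1\le t<T$, choose $z_t$ on the unit circle at distance $1+\epsilon$ from $x_t$, and set $g_t=x_t-z_t$. Such a point exists whenever $\epsilon\le\|x_t\|\le1$.

The algebraic identity (2) gives
$$m_t\|x_t\|^2=(1+\epsilon)^2\sum_{k=m_t}^n\frac1k+(t-1)(2\epsilon+\epsilon^2)\qquad(t\ge1).$$
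So $\|x_t\|$ increases from $\|x_1\|=(1+\epsilon)/n\ge\epsilon$. By the definition of $m^*(n)$, it stays below $1$ through $t=T$ if $\epsilon$ is small enough. The construction is thus well defined and satisfies (3). User $t$ requests in round $t$, and serving users $0,\dots,T-1$ in order leaves $m^*(n)$ survivors.

Finally, $\sum_{k=m}^n1/k=\ln(n/m)+O(1)$ gives $m^*+\ln m^*=\ln n+O(1)$, and hence the stated expansion of $m^*$. ∎

## Appendix D: Proof of Lemma 2

We use two classical facts. For a closed convex cone $K\subseteq\mathbb R^q$, let $K^*=\{v:\langle v,a\rangle\ge0\text{ for all }a\in K\}$.

- *Moreau's decomposition* [11]: every $v\in\mathbb R^q$ equals $v_1-v_2$ with $v_1\in K$, $v_2\in K^*$, and $v_1\perp v_2$.
- *The Rogers–Shephard inequality* [12]: every convex body $Q\subset\mathbb R^q$ satisfies $\operatorname{vol}(Q-Q)\le\binom{2q}q\operatorname{vol}(Q)\le4^q\operatorname{vol}(Q)$.

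**Step 1: no errors.** Suppose that $P_1,\dots,P_{h+1}\in\mathbb R^q$ satisfy $\|P_{i+1}-P_j\|\ge\|P_i-P_j\|$ for all $j\le i$. We claim that
$$\sum_i\|P_{i+1}-P_i\|\le6(q+1)4^q\operatorname{diam}\{P_i\}.\tag{5}$$

Fix $i$ with $P_{i+1}\ne P_i$, and let $a_j=P_{i+1}-P_j$ for $j\le i$. For $j\le j'\le i$, the hypothesis gives $\|a_j-a_{j'}\|\le\|a_j\|$, that is,
$$\langle a_j,a_{j'}\rangle\ge\tfrac12\|a_{j'}\|^2.\tag{6}$$
So the cone $K$ generated by the $a_j$ lies in $K^*$. Let $\mathbb B$ be the unit ball and $Q=K^*\cap\mathbb B$. Moreau's decomposition gives $\mathbb B\subseteq Q-Q$. Hence $Q$ has nonempty interior and $\operatorname{vol}(Q)\ge4^{-q}\operatorname{vol}(\mathbb B)$.

Put $s=1/(q+1)$. The set $s\,a_i/\|a_i\|+(1-s)Q$ lies in $\mathbb B$ and occupies at least a fraction $4^{-q}/e$ of it. By (6), each $v$ in this set has $\langle v,a_j\rangle\ge s\|a_i\|/2$ for all $j\le i$.

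Now define $H_i(v)=\max_{j\le i}\langle v,P_j-P_1\rangle$, which is nondecreasing in $i$. We have shown that the average of $H_{i+1}-H_i$ over $\mathbb B$ is at least $\|P_{i+1}-P_i\|/(2e(q+1)4^q)$. Since $H_1=0$ and $H_{h+1}\le\operatorname{diam}\{P_i\}$ on $\mathbb B$, summing proves (5).

**Step 2: absorbing the errors in an extra coordinate.** Let $L=\sum_i\|p_{i+1}-p_i\|$, $E=\sum_ie_i$, and $\eta=1/(2C)$. Define $y_1=0$ and
$$y_{i+1}=y_i+\eta\|p_{i+1}-p_i\|+e_i/\eta.$$
For $j\le i$, write $u=\|p_i-p_j\|$. Then $y_i-y_j\ge\eta u$, so
$$(y_{i+1}-y_j)^2\ge(y_i-y_j)^2+2ue_i.$$
The hypothesis of the lemma gives $\|p_{i+1}-p_j\|^2\ge u^2-2ue_i$. Adding these inequalities shows that Step 1 applies to $P_i=(p_i,y_i)\in\mathbb R^{d+1}$. Therefore
$$L\le C\,(D+\eta L+E/\eta)=CD+L/2+2C^2E,$$
which rearranges to the claim. ∎

## Appendix E: Proof of Theorem 2

We use only that $x_0=0$ and that every user remaining after round $0$ was satisfied in round $0$. The proof therefore also covers a group of initial requesters.

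**Step 1: reduction to a displacement bound.** View each batch after round $0$ as a sequence of single departures, as in Section 5.1. Each leaver has $\|g_i\|>\tau_i\ge\|z_i\|$. By (2), both $|S|\,\|x(S)\|^2$ and $\|x(S)\|$ increase along these departures.

Let $N=\lfloor n/2\rfloor\ge n/3$. If fewer than $N$ users leave after round $0$, we are done. Otherwise, consider the process up to the $N$th such departure, cutting the last batch short if necessary. Number these rounds $1,\dots,K-1$. Let $x_K$ be the resulting centroid and $R=\|x_K\|$.

The points $x_0,\dots,x_K$ have diameter at most $2R$. By monotonicity, the final number $m$ of survivors satisfies
$$\rho^2m\ge\tfrac n2R^2.\tag{7}$$
It remains to bound $R$ from below.

**Step 2: the effect of one round.** Write $\Delta_k=x_{k+1}-x_k$. For $1\le k<K$, we have $n/2\le m_{k+1}\le n$. The gradients in $A_k$ lie in one orthant, so their $\ell_1$ norms add, and each of these norms exceeds $1$. By (1),
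$$\|\Delta_k\|\ge\frac{|A_k|}{n\sqrt d}.\tag{8}$$

For $0\le j<k<K$, put $e_{jk}=\frac{4\rho}n|A_k\cap B_j|$, and put $e_{jj}=0$. A user $i\in A_k\setminus B_j$ has $\|x_j-z_i\|\le\tau_i<\|x_k-z_i\|$, which implies $\langle x_k-z_i,x_k-x_j\rangle\ge0$. Every other member of $A_k$ has loss at most $2\rho$. Hence, for $j\le k<K$,
$$\langle\Delta_k,x_k-x_j\rangle\ge-e_{jk}\|x_k-x_j\|.\tag{9}$$

Let $E_j=\sum_ke_{jk}$. The batches are disjoint, and Algorithm 1 serves at least a fraction $2^{-d}$ of the requests. Thus
$$E_0=0,\qquad E_j\le\frac{4\rho|B_j|}n\le\frac{2^{d+2}\rho|A_j|}n\quad(1\le j\le K-2).\tag{10}$$

Fix $j$, and write $u_k=\|x_k-x_j\|$. Inequality (9) gives
$$u_{k+1}\ge u_k-e_{jk},\qquad u_{k+1}^2\ge u_k^2-2e_{jk}u_k+\|\Delta_k\|^2.\tag{11}$$
For $j\le k\le l\le K$, the first inequality implies $u_k\le u_l+E_j$. Summing the second then gives
$$\sum_{k=j}^{l-1}\|\Delta_k\|^2\le u_l^2+2E_j(u_l+E_j)\le(u_l+2E_j)^2.$$
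That is,
$$\|x_l-x_j\|\ge\Big(\sum_{k=j}^{l-1}\|\Delta_k\|^2\Big)^{1/2}-2E_j.\tag{12}$$

**Step 3: choosing checkpoints.** With $C$ as in Lemma 2, set
$$M=\lceil2^{2d+14}\rho^2dC^4\rceil,\qquad\epsilon=2^{d+3}\rho\sqrt{d/M}\le\frac1{16C^2}.$$
Split rounds $1,\dots,K-1$ into consecutive blocks of $M$ rounds, the last possibly shorter. Let $N_b$ be the number of departures in block $b$.

Call block $b$ *heavy* if $b=1$ or $N_b\ge N_{b-1}/2$. The other blocks contain at most $\frac12\sum_bN_b=N/2$ departures. So either the odd or the even heavy blocks contain at least $N/4$ departures. Call these blocks $b_1<\dots<b_h$, and put
$$\lambda_i=\frac{N_{b_i}}{n\sqrt{dM}},\qquad\text{so that}\qquad\sum_i\lambda_i\ge\frac1{12\sqrt{dM}}.$$

If $b_i=1$, let $j_i=0$. Otherwise, let $j_i$ be a round with the smallest batch in block $b_i-1$. That block has $M$ rounds and no truncated batch, so $|A_{j_i}|\le2N_{b_i}/M$. In both cases, (10) gives
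$$E_{j_i}\le\epsilon\lambda_i.\tag{13}$$

Set $j_{h+1}=K$ and $p_i=x_{j_i}$. Since $b_{i+1}\ge b_i+2$, block $b_i$ lies within rounds $j_i,\dots,j_{i+1}-1$. By (8) and the Cauchy–Schwarz inequality, the sum of $\|\Delta_k\|^2$ over this block is at least $\lambda_i^2$. Now (12) and (13) give $\|p_{i+1}-p_i\|\ge(1-2\epsilon)\lambda_i\ge\lambda_i/2$. Therefore
$$L\triangleq\sum_{i=1}^h\|p_{i+1}-p_i\|\ge\frac12\sum_i\lambda_i\ge\frac1{24\sqrt{dM}}.\tag{14}$$

**Step 4: applying Lemma 2.** Define
$$e_i=\sum_{i'\le i}\ \sum_{k=j_i}^{j_{i+1}-1}e_{j_{i'},k}.$$
By the first inequality in (11), the points $p_i$ and errors $e_i$ satisfy the hypothesis of Lemma 2. By (13) and (14),
$$\sum_ie_i\le\sum_iE_{j_i}\le2\epsilon L.$$
The lemma gives $L\le4CR+8C^2\epsilon L\le4CR+L/2$, so $L\le8CR$. With (14), this yields $R\ge1/(192C\sqrt{dM})$.

Finally, (7) and $M\le2^{2d+15}\rho^2dC^4$ give
$$m\ge\frac n{192^2\cdot2^{2d+16}\rho^4d^2C^6}.$$
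Since $C^6=24^6(d+2)^6\,2^{12d}$, the theorem follows. ∎

## Appendix F: Proof of Theorem 3

Put $q=d-1$, $\theta=7/8$, and $a=2\theta^{q/2}$. The claimed bound is $\lceil2a(n+1)\rceil$. We may assume that it is below $n$, since otherwise any instance will do. Then $\theta^q<1/16$.

**Step 1: a Gray code inequality.** For $0\le j<q$ and integers $t\ge0$, let
$$s_j(t)=(-1)^{\lfloor(t+2^j)/2^{j+1}\rfloor}.$$
This sign changes between times $t-1$ and $t$ exactly when $t$ is an odd multiple of $2^j$. Its sum over any interval has absolute value at most $2^{j+1}$.

For $u<t$, write $L=t-u$ and $R_j=\sum_{v=u}^{t-1}s_j(v)$. We claim that
$$\sum_{j<q}\theta^j\Big(s_j(t)R_j-\frac{|R_j|}{32}\Big)+8\theta^qL>0.\tag{15}$$

Let $p\ge0$ be the least integer with $2^p\ge L$, and let $b=\min\{p,q\}$. Then $2^b<2L$. At most one of $u+1,\dots,t$ is a multiple of $2^p$. So at most one $s_j$ with $b\le j<q$ changes sign between times $u$ and $t$.

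Each index in this range with no sign change contributes $\frac{31}{32}\theta^jL$ to (15). The exceptional index falls short of that value by at most $2\theta^bL$. Since $8\theta^q=\sum_{j\ge q}\theta^j$, these indices and the last term of (15) together contribute at least
$$\Big(8\cdot\frac{31}{32}-2\Big)\theta^bL=\frac{23}4\theta^bL.$$
The indices $j<b$ contribute at least
$$-\frac{33}{32}\sum_{j<b}2(2\theta)^j\ge-\frac{33}{32}\cdot\frac83\,2^b\theta^b\ge-\frac{11}2\theta^bL.$$
As $23/4>11/2$, this proves (15).

**Step 2: the instance.** Let $m_t=n+1-t$, and choose $T$ so that $m_T=\lceil2a(n+1)\rceil$. Since $n\ge3^{q+2}$ and $3\sqrt\theta>2$, we have $m_T\ge2^{q+4}$.

Let $W=\sum_{j<q}\theta^j\ge4$. For $t\le T$, define
$$\alpha_t=\frac{a(n+1)}{m_t}\in\big[a,\tfrac12\big],\qquad c_t=\sqrt{\frac{1-\alpha_t^2}W}\le\frac12.$$
Apply (4) to the unit vectors
$$g_t=\big(c_t\theta^{0/2}s_0(t),\ \dots,\ c_t\theta^{(q-1)/2}s_{q-1}(t),\ \alpha_t\big)\in\mathbb R^d.$$

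For $t<T$, put $\omega_t=c_t/m_{t+1}$. These weights increase with $t$, because $\omega_t^2$ is a constant multiple of $\alpha_t^2(1-\alpha_t^2)(m_t/m_{t+1})^2$ and $\alpha_t\le1/2$.

For $u<t\le T$, define
$$Q_j=\sum_{v=u}^{t-1}\omega_vs_j(v),\qquad\Omega=\sum_{v=u}^{t-1}\omega_v,\qquad\delta=\sum_{v=u}^{t-1}\frac{\alpha_v}{m_{v+1}}=\alpha_t-\alpha_u.$$
The coordinates of $x_t-x_u$ are the numbers $\theta^{j/2}Q_j$, followed by $\delta$.

Because $\omega_v$ increases, its restriction to $[u,t)$ is a nonnegative combination of indicators of intervals $[u',t)$, with coefficients summing to $\omega_{t-1}$. This has two consequences. First,
$$|Q_j|\le2^q\omega_{t-1}.\tag{16}$$
Second, (15) and the triangle inequality give
$$\sum_{j<q}\theta^j\Big(s_j(t)Q_j-\frac{|Q_j|}{32}\Big)+8\theta^q\Omega>0.\tag{17}$$

**Step 3: nobody requests early.** Let $u<t<T$. Since $x_u-z_t=g_t-(x_t-x_u)$ and $\|g_t\|=1$,
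$$1-\|x_u-z_t\|^2=\sum_{j<q}\theta^j\big(2c_ts_j(t)Q_j-Q_j^2\big)+\delta(2\alpha_t-\delta).\tag{18}$$

By (16), $|Q_j|\le2^q\omega_t\le c_t/16$. Hence $Q_j^2\le2c_t|Q_j|/32$.

For the last term, $\delta\le\alpha_t$ and $\delta=\sum_v\alpha_v\omega_v/c_v\ge2a\Omega$. Hence
$$\delta(2\alpha_t-\delta)\ge a\delta\ge2a^2\Omega=8\theta^q\Omega\ge2c_t\cdot8\theta^q\Omega.$$

So (18) is at least $2c_t$ times the left side of (17), which is positive. Thus $\|x_u-z_t\|<1$ whenever $u<t<T$.

For the users placed at $x_T$, apply (16) with $t=T$. It gives $|Q_j|\le c_{T-1}/16$. For every $u<T$, therefore,
$$\|x_u-x_T\|^2\le\frac{Wc_{T-1}^2}{256}+\frac14<1.$$

Choose a common tolerance $\tau<1$ that exceeds all of these finitely many distances. In each round $t<T$, user $t$ has loss $1$ and is the only requester. Every schedule therefore serves users $0,\dots,T-1$ in order and leaves $m_T$ survivors. Rescaling by $1/\tau$ completes the proof. ∎

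## Appendix G: Proofs of Propositions 3 and 4

*Proposition 3.* By (1), $\|x_1\|=\ell_0(\mathcal I)/n$. By (3), each remaining user has $\ell_i(S_1)\le\tau_i+\ell_0(\mathcal I)/n$. Paying each requester $\xi_i(\ell_i(S_1)-\tau_i)$ makes him satisfied, so the process ends. Summing the payments gives the bound. ∎

*Proposition 4.* For $S\subseteq\{1,\dots,n\}$ and $p\in\mathbb R^d$, consider the objective familiar from mean shift clustering [13],
$$H(S,p)=\sum_{i\in S}\big(\tau_i^2-\|z_i-p\|^2\big).$$

Draw $s$ uniformly from $\{\pm1\}^d$. Put $p=s/(\sqrt8\,d)$ and $S=\{i\ge1:\langle z_i,p\rangle\ge0\}$. Khintchine's inequality with the optimal constant [14] states that $\mathbb E|\langle z,s\rangle|\ge\|z\|/\sqrt2$. Each user belongs to $S$ with probability at least $1/2$, and $\|p\|^2=1/(8d)$. User $i$'s expected contribution to $H$ is therefore at least
$$\frac{\tau_i^2-\|z_i\|^2}2+\frac{\|z_i\|}{4d}-\frac1{8d}\ge\frac1{8d}.$$
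The last inequality holds because the left side is concave in $\|z_i\|\in[0,\tau_i]$, so it suffices to check the endpoints.

Thus $\max H\ge n/(8d)$. At a maximizing pair, $S$ is nonempty and $p=x(S)$. Every summand is nonnegative, since a negative one could be dropped. So all members of $S$ are satisfied, and $\rho^2|S|\ge\max H$. ∎
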